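\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{hyp}{H}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pd}{\partial}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\te}{\boldsymbol{\theta}}
\newcommand{\hte}{\hat{\boldsymbol{\theta}}}

\begin{document}

\title{\bf A short proof of the small-gain theorem for decentralized
adaptation with nonlinear parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tyukin and van Leeuwen on two
coupled adaptive systems whose uncertainties obey a sector condition
in the parameters and whose target dynamics have finite gains. The
proof rests on one energy identity for the total input of the target
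dynamics. Forward completeness, boundedness and convergence of the
goal functions follow under the original hypotheses, and under a
weaker small-gain condition: for sector bounds $D_1\le D$, the factor
$1+D/D_1$ can be replaced by any number above $\sqrt{D/D_1}$. The last
conclusion of the theorem, convergence of the compensation error, is
proved under derivative bounds, uniform in time, that the original
proof uses but its statement omits. A counterexample shows that this
conclusion is false if these bounds are dropped.

{\it Keywords:} decentralized adaptive control; nonlinear
parametrization; small-gain condition; energy inequality
\end{abstract}

\section*{Notation}

An initial time $t_0\ge0$ is fixed. We write $\|s\|_{p,T}$ for the
$L_p[t_0,T]$ norm of a signal $s$, and $L_2$ for $L_2[t_0,\infty)$.
For a symmetric positive definite matrix $\Gamma$ we put
$\|\mathbf v\|^2_{\Gamma^{-1}}=\mathbf v^T\Gamma^{-1}\mathbf v$. A
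function is {\it locally bounded} if it is bounded on bounded sets.
It is {\it uniformly locally bounded} if it is bounded whenever $t$
ranges over $\R_+=[0,\infty)$ and its other arguments range over a
bounded set. The class $\mathcal C^1$ consists of the continuously
differentiable functions, $L_{\f}\psi=(\pd\psi/\pd\x)\f$, and $\oplus$
concatenates vectors. A dot denotes the total derivative along a
solution.

\section{Introduction}

In decentralized adaptive control each subsystem has to compensate for
its own uncertainty while it is disturbed by neighbours that it cannot
observe. Classical solutions \cite{Ioannou,Gavel} use linearly
parameterized controllers and Lyapunov functions. Tyukin and van
Leeuwen \cite[Theorem 2]{TvL} obtained a result that allows nonlinear
parametrization and describes the target dynamics only through
input-output gains. Their controllers use the adaptation algorithms in
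finite form of \cite{Tyukin03,TPvL}. For later work on such algorithms
see \cite{Book,Boffi}, and for a small-gain design based on persistent
excitation see \cite{Wang}.

The only proof of this theorem known to us is that of \cite{TvL}. It
first estimates the compensation error of one subsystem, by means of a
Lyapunov function containing the future energy of the disturbance, a
completed square, and the Minkowski and triangle inequalities. It then
adds the disturbance back to obtain the input of the target dynamics.
Finally it closes the loop with the generalized triangle inequality of
\cite{JTP} and three auxiliary comparison functions.

We estimate the input of the target dynamics directly. This input is
also the signal that drives adaptation, so one line of algebra with
the squared parameter error bounds it, together with the compensation
error and the parameter error. The resulting gain is strictly smaller
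than the one in \cite{TvL}. The difference absorbs all additive
constants, and the loop closes by monotonicity alone. None of the
devices listed above is needed, and the only outside tools are the
continuation of solutions of differential equations and Barbalat's
lemma.

The first two conclusions of \cite[Theorem 2]{TvL}, boundedness and
convergence of the goal functions, are obtained under weaker
hypotheses than the original ones. The third, convergence of the
compensation error, is false as printed (Theorem \ref{th:counter}). We
prove it under the derivative bounds that the original argument
tacitly uses (H\ref{h4} below). They add nothing to the printed
hypotheses when the goal functions and couplings do not depend on
time.

Several ingredients are not ours. The differential form
(\ref{eq:law}) of the algorithm comes from \cite{Tyukin03,TPvL,TvL}.
For linear parametrization, our energy inequality is a continuous-time
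counterpart of the $H^\infty$ bound for the LMS algorithm of Hassibi,
Sayed and Kailath \cite{HSK}. Closing a loop with truncated norms is
the classical small-gain method \cite{Zames,Mareels,JTP}, and the way
we apply Barbalat's lemma is that of \cite{FW}.

Section 2 describes the closed loop, and Section 3 gives the
assumptions and the energy inequality. Section 4 states the main
results, Section 5 concludes, and Section 6 contains the proofs.

\section{Problem Formulation}

The plant consists of two systems with states $\x=\x_1\oplus\x_2$ and
$\y=\y_1\oplus\y_2$:
\begin{equation}\label{eq:plant}
\begin{aligned}
\mathcal S_x:\quad&\dot\x_1=\f_1(\x)+\g_1(\x)u_x,\\
&\dot\x_2=\f_2(\x,\te_x)+\mathbf c_y(\y,t)+\g_2(\x)u_x,\\
\mathcal S_y:\quad&\dot\y_1=\mathbf q_1(\y)+\mathbf z_1(\y)u_y,\\
&\dot\y_2=\mathbf q_2(\y,\te_y)+\mathbf c_x(\x,t)+\mathbf z_2(\y)u_y.
\end{aligned}
\end{equation}
The parameter vectors $\te_x,\te_y$ and the couplings
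$\mathbf c_x,\mathbf c_y$ are unknown, and the controls $u_x,u_y$ are
scalar. The aim is to keep the states bounded and to drive two scalar
goal functions $\psi_x(\x,t),\psi_y(\y,t)\in\mathcal C^1$ to zero.

The two controllers have the same form. We therefore write formulas
and assumptions for $\mathcal S_x$, without the index $x$, and impose
the corresponding ones on $\mathcal S_y$. Let $\f=\f_1\oplus\f_2$,
$\g=\g_1\oplus\g_2$ and $f(\x,\te,t)=L_{\f(\x,\te)}\psi(\x,t)$, and
suppose that $L_{\g}\psi$ never vanishes. The controller of \cite{TvL}
is
\begin{equation}\label{eq:controller}
\begin{aligned}
u&=-(L_{\g}\psi)^{-1}\Big(f(\x,\hte,t)+\varphi(\psi,t)
+\frac{\pd\psi}{\pd t}\Big),\\
\hte&=\Gamma(\psi\al-\Psi+\hte_I),\qquad
\dot{\hte}_I=\varphi(\psi,t)\al+\mathcal R,\\
\mathcal R&=\frac{\pd\Psi}{\pd t}-\psi\frac{\pd\al}{\pd t}
+\Big(\frac{\pd\Psi}{\pd\x_1}-\psi\frac{\pd\al}{\pd\x_1}\Big)
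(\f_1+\g_1u).
\end{aligned}
\end{equation}
Here $\Gamma$ is symmetric positive definite, and $\al(\x,t)$,
$\Psi(\x,t)$ are vector functions of class $\mathcal C^1$. Known
parameters of $\varphi$ are suppressed.

All the data are continuous.\footnote{Carath\'eodory dependence of
$\varphi,\mathbf c_x,\mathbf c_y$ on $t$ is equally admissible, with
derivatives along solutions read almost everywhere.} Hence the closed
loop, with state $(\x,\y,\hte_{I,x},\hte_{I,y})$, has maximal
solutions on intervals $[t_0,T^*)$, and a maximal solution with
$T^*<\infty$ is unbounded. Uniqueness is not needed.

The couplings act on the goal functions through
\[
h_y=\frac{\pd\psi_x}{\pd\x_2}\,\mathbf c_y,\qquad
h_x=\frac{\pd\psi_y}{\pd\y_2}\,\mathbf c_x .
\]
The index names the system from which the disturbance
comes.\footnote{This is the convention of the error equations and of
the proof in \cite{TvL}. The two labels are interchanged in the
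display that defines them there.} Without an index, $h$ is the
incoming disturbance: $h_y$ for $\mathcal S_x$ and $h_x$ for
$\mathcal S_y$. Define the {\it compensation error} $m$ and the {\it
total input} $\zeta$ by
\[
m=f(\x,\te,t)-f(\x,\hte,t),\qquad \zeta=m+h .
\]
Substituting $u$ into the derivative of $\psi$ gives the target
dynamics
\begin{equation}\label{eq:target}
\dot\psi=-\varphi(\psi,t)+\zeta .
\end{equation}

\section{Assumptions and properties of a single subsystem}

The following four assumptions restate those of \cite[Theorem 2]{TvL}
on the individual subsystems.

\begin{assume}[Goal function]\label{a1}
There is a locally bounded function $\tilde\gamma$ such that, along
solutions of (\ref{eq:plant}),
$\|\x\|_{\infty,T}\le
\tilde\gamma(\x(t_0),\te,\|\psi\|_{\infty,T})$.
\end{assume}

\begin{assume}[Gains of the target dynamics]\label{a2}
For every input $\zeta\in L_2[t_0,T]$, solutions of (\ref{eq:target})
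satisfy
\[
\|\psi\|_{\infty,T}\le\gamma_\infty(\psi(t_0),\|\zeta\|_{2,T}),\qquad
\|\psi\|_{2,T}\le C+\gamma(\|\zeta\|_{2,T}).
\]
Here $\gamma_\infty$ is locally bounded, $\gamma:\R_+\to\R_+$ is
nondecreasing, and $C$ may depend on $\psi(t_0)$ but not on $T$ or
$\zeta$.
\end{assume}

In \cite{TvL} the gain $\gamma$ is also required to be of class
$\mathcal K_\infty$.

\begin{assume}[Sector condition]\label{a3}
There are constants $0<D_1\le D$ such that, for all $\x,\hte,t$, the
numbers $m$ and $a=\al(\x,t)^T(\te-\hte)$ satisfy\footnote{The order
$D_1\le D$ is no restriction. Otherwise $a$ and $m$ vanish
identically, both constants may be taken to be $1$, and the original
factor $1+D/D_1>1$ is still admissible in Theorem \ref{th:main}.}
\[
ma\ge0,\qquad D_1|a|\le|m|\le D|a| .
\]
\end{assume}

\begin{assume}[Realizability]\label{a4}
$\pd\Psi/\pd\x_2=\psi\,\pd\al/\pd\x_2$.
\end{assume}

The convergence statements involve the regularity properties below.

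\begin{hyp}\label{h1}
The functions $f$ and $h$ are uniformly locally bounded.
\end{hyp}

\begin{hyp}\label{h2}
$f\in\mathcal C^1$, and $\pd f/\pd t$, $\al$, $\pd\psi/\pd t$ are
uniformly locally bounded.
\end{hyp}

\begin{hyp}\label{h3}
The function $\varphi$ is uniformly locally bounded.
\end{hyp}

\begin{hyp}\label{h4}
Let $\mathbf F(\x,\y,\hte,t)$ be the right-hand side of $\mathcal S_x$
under the control $u$. The functions $\pd f/\pd\te$ and
$(\pd f/\pd\x)(\x,\boldsymbol\vartheta,t)\,\mathbf F(\x,\y,\hte,t)$
are uniformly locally bounded.
\end{hyp}

Properties H\ref{h1}--H\ref{h3} together are the regularity hypotheses
listed in \cite[Theorem 2]{TvL}. Property H\ref{h4} is not listed
there, but its two expressions occur in the formula for
$\frac{d}{dt}f$ in \cite[Section 6.1]{TvL} and are treated as bounded.

All estimates on the adaptation come from the next result.

\begin{theorem}[Energy inequality]\label{th:energy}
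Let Assumptions \ref{a3} and \ref{a4} hold, and put
$V=\|\te-\hte\|^2_{\Gamma^{-1}}$. Along every solution of the closed
loop,
\begin{equation}\label{eq:law}
\dot{\hte}=\Gamma\al\,\zeta ,
\end{equation}
and for every $T\in[t_0,T^*)$,
\begin{equation}\label{eq:energy}
DV(T)+\|m\|_{2,T}^2+\|\zeta\|_{2,T}^2\le
DV(t_0)+\frac{D}{D_1}\|h\|_{2,T}^2 .
\end{equation}
\end{theorem}

\section{Main Results}

For $i\in\{x,y\}$, let $\gamma_i$ be the gain $\gamma$ of Assumption
\ref{a2}, let $D_i,D_{i,1}$ be the constants of Assumption \ref{a3},
and put $\mu_i=\sqrt{D_i/D_{i,1}}$.

\begin{theorem}[Interconnection]\label{th:main}
Let both subsystems of (\ref{eq:plant}), (\ref{eq:controller}) satisfy
Assumptions \ref{a1}--\ref{a4}. Suppose also the following.

1) There are $\beta_x,\beta_y\ge0$ such that along each solution
\begin{equation}\label{eq:coupling}
\|h_i\|_{2,T}\le\beta_i\|\psi_i\|_{2,T}+C_i,\qquad i\in\{x,y\},
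\end{equation}
with $C_i$ independent of $T$.

2) With $G_i=\beta_i\gamma_i$, there are $\kappa_x>\mu_x$,
$\kappa_y>\mu_y$ and $\bar\Delta\ge0$ such that
\begin{equation}\label{eq:sg}
G_y\big(\kappa_yG_x(\kappa_x\Delta)\big)<\Delta
\qquad\text{for all }\Delta\ge\bar\Delta .
\end{equation}

Then every maximal solution has the following properties.

C1) It exists for all $t\ge t_0$. The signals $\x,\y,\hte_x,\hte_y$
are bounded, and $\psi_i,m_i\in L_2$ for $i\in\{x,y\}$.

C2) If $\mathcal S_i$ satisfies H\ref{h3}, then $\psi_i\to0$ as
$t\to\infty$.

C3) The error $m_i$ tends to zero if and only if it is uniformly
continuous in time. This is the case if $\mathcal S_i$ satisfies
H\ref{h2} and H\ref{h4}.
\end{theorem}

We now compare these conditions with those of \cite[Theorem 2]{TvL}.
The coupling condition there is $|h_i|\le\beta_i|\psi_i|$, which gives
(\ref{eq:coupling}) with $C_i=0$. The integral form
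(\ref{eq:coupling}) is the variant proposed in the remarks after that
theorem. The small-gain condition there is
\begin{equation}\label{eq:old}
G_y\circ\rho_1\circ\Big(\frac{D_y}{D_{y,1}}+1\Big)\circ\rho_3\circ
G_x\circ\rho_2\circ\Big(\frac{D_x}{D_{x,1}}+1\Big)(\Delta)<\Delta,
\qquad\Delta\ge\bar\Delta,
\end{equation}
for some $\rho_1,\rho_2,\rho_3\in\mathcal K_\infty$ above the
identity. Deleting the $\rho_j$ cannot increase the left-hand side, so
(\ref{eq:old}) implies (\ref{eq:sg}) with $\kappa_i=1+\mu_i^2>\mu_i$.
Thus C1) and C2) contain the first two conclusions of the original
theorem, and H\ref{h1} turns out to be unnecessary for them.

For linear gains $\gamma_i(s)=g_is$, condition 2) holds as soon as
\begin{equation}\label{eq:linear}
\beta_x\beta_y\,g_xg_y\sqrt{\frac{D_xD_y}{D_{x,1}D_{y,1}}}<1 .
\end{equation}
For linear parametrization, where $D=D_1$, this is the usual
small-gain condition $\beta_x\beta_yg_xg_y<1$ for known parameters.
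The condition in \cite{TvL} asks for $\beta_x\beta_yg_xg_y<1/4$.

As for C3), the first half of H\ref{h4} follows from H\ref{h2} if
Assumption \ref{a3} holds for every $\te$, since then
$\|\pd f/\pd\te\|\le D\|\al\|$. The second half follows from
H\ref{h1}--H\ref{h3} if $\pd f/\pd\x$, $(L_{\g}\psi)^{-1}$ and the
couplings are uniformly locally bounded, since then so are $u$ and
$\mathbf F$. If the goal functions and couplings do not depend on $t$,
all these bounds follow from continuity, and H\ref{h1}--H\ref{h3}
imply H\ref{h4}. In general, H\ref{h4} cannot simply be left out.

\begin{theorem}[Failure of the third conclusion as printed]
\label{th:counter}
There is a smooth closed loop (\ref{eq:plant}), (\ref{eq:controller})
with zero couplings that satisfies Assumptions \ref{a1}--\ref{a4},
H\ref{h1}--H\ref{h3} and (\ref{eq:old}), with
$\gamma_i\in\mathcal K_\infty$, and has a solution along which $m_x$
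does not tend to zero.
\end{theorem}

\paragraph{Example}
The oscillators studied in \cite{TvL} are
\[
\begin{aligned}
\dot x_1&=x_2,&
\dot x_2&=\theta_x\alpha_x+0.5\sin(\theta_x\alpha_x)+k_1y_1+u_x,\\
\dot y_1&=y_2,&
\dot y_2&=\theta_y\alpha_y+0.6\sin(\theta_y\alpha_y)+k_2x_1+u_y,
\end{aligned}
\]
where $\alpha_x=x_1-x_*$ and $\alpha_y=y_1-y_*$ with known $x_*,y_*$.
Take $\psi_x=x_1+x_2$, $\psi_y=y_1+y_2$, $\Psi_i=0$ and
$\varphi_i=\lambda_i\psi_i$ with $\lambda_i>0$. Then
$g_i=1/\lambda_i$, $\mu_x^2=1.5/0.5=3$ and $\mu_y^2=1.6/0.4=4$. The
equation $\dot x_1=-x_1+\psi_x$ gives
$\|x_1\|_{p,T}\le|x_1(t_0)|+\|\psi_x\|_{p,T}$ for $p=2,\infty$, and
likewise for $y_1$. This yields Assumption \ref{a1}, and also
(\ref{eq:coupling}) with $\beta_x=|k_2|$, $\beta_y=|k_1|$. The data
are smooth and independent of $t$, so H\ref{h1}--H\ref{h4} hold. By
(\ref{eq:linear}), solutions are bounded and $\psi_i,m_i\to0$ whenever
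\[
|k_1k_2|<\lambda_x\lambda_y/\sqrt{12}.
\]
The bound obtained in \cite{TvL} is $\lambda_x\lambda_y/20$.

\section{Conclusion}

Under the sector condition, the adaptation law has $L_2$ gain at most
$\sqrt{D/D_1}$ from the coupling to the input of the target dynamics.
This fact reduces the interconnection theorem of \cite{TvL} to two
scalar inequalities and enlarges the range of admissible couplings.
The compensation error is always square integrable under the
hypotheses of Theorem \ref{th:main}. Its pointwise convergence needs
some uniformity in time, such as H\ref{h2} and H\ref{h4}.

\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{th:energy}}

By Assumption \ref{a4}, the terms with $\dot\x_2$ cancel in
$\dot\Psi-\psi\dot{\al}$, and what remains is $\mathcal R$. Hence
(\ref{eq:controller}) and (\ref{eq:target}) give
\[
\dot{\hte}=\Gamma\big(\dot\psi\al+\psi\dot{\al}-\dot\Psi
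+\varphi\al+\mathcal R\big)=\Gamma\al(\dot\psi+\varphi)
=\Gamma\al\,\zeta .
\]
By Assumption \ref{a3}, at each instant $m=\sigma a$ for some
$\sigma\in[D_1,D]$. Since $h=\zeta-m$,
\[
\dot V=-2a\zeta=-\frac{2m\zeta}{\sigma}
=\frac{h^2-m^2-\zeta^2}{\sigma}
\le\frac{h^2}{D_1}-\frac{m^2+\zeta^2}{D}.
\]
Multiply by $D$ and integrate over $[t_0,T]$. \qed

\subsection{Proof of Theorem \ref{th:main}}

{\it C1).} Fix a maximal solution. For $T<T^*$ put
$Z_i=\|\zeta_i\|_{2,T}$, which is finite and nondecreasing in $T$. By
(\ref{eq:energy}),
$\|\zeta\|_{2,T}\le\sqrt{DV(t_0)}+\mu\|h\|_{2,T}$. Inserting
(\ref{eq:coupling}) and Assumption \ref{a2}, we get
\begin{equation}\label{eq:loop}
Z_x\le c+\mu_xG_y(Z_y),\qquad Z_y\le c+\mu_yG_x(Z_x),
\end{equation}
with $c$ independent of $T$.

Suppose that $Z_x$ or $Z_y$ is unbounded. By (\ref{eq:loop}) both are,
and $G_x(Z_x)$ and $G_y(Z_y)$ tend to infinity as $T\to T^*$. Since
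$\kappa_i>\mu_i$, for $T$ close to $T^*$ we have
\[
\Delta:=G_y(Z_y)\ge\bar\Delta,\qquad
Z_x\le\kappa_x\Delta,\qquad Z_y\le\kappa_yG_x(Z_x).
\]
By monotonicity,
$\Delta=G_y(Z_y)\le G_y(\kappa_yG_x(\kappa_x\Delta))$, which
contradicts (\ref{eq:sg}).

So $Z_x$ and $Z_y$ are bounded. Uniformly in $T$, Assumption \ref{a2}
now bounds $\|\psi_i\|_{\infty,T}$ and $\|\psi_i\|_{2,T}$, Assumption
\ref{a1} bounds $\x$ and $\y$, and (\ref{eq:coupling}) with
(\ref{eq:energy}) bounds $\hte_i$ and $\|m_i\|_{2,T}$. If $T^*$ were
finite, $\hte_I=\Gamma^{-1}\hte-\psi\al+\Psi$ would also be bounded in
both subsystems, by continuity, contradicting maximality. Thus
$T^*=\infty$ and $\zeta_i,\psi_i,m_i\in L_2$.

\medskip
{\it C2) and C3).} Barbalat's lemma, in the form we need, says that a
uniformly continuous function in $L_2$ tends to zero \cite{FW}.
Conversely, a continuous function that tends to zero is uniformly
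continuous. This proves the equivalence in C3). It remains to show
that the signals $s=\psi$ and $s=m$ are uniformly continuous. For this
it suffices that
\begin{equation}\label{eq:rate}
|\dot s|\le M(1+|\zeta|)
\end{equation}
for a constant $M$, because the Cauchy--Schwarz inequality then gives
$|s(t+\tau)-s(t)|\le M(\tau+\|\zeta\|_{L_2}\sqrt\tau)$ for $\tau\ge0$.

For $s=\psi$, (\ref{eq:rate}) follows from (\ref{eq:target}),
H\ref{h3} and the boundedness of $\psi$. For $s=m$, the chain rule and
(\ref{eq:law}) give
\[
\dot m=\Big[\frac{\pd f}{\pd\x}(\x,\boldsymbol\vartheta,t)\,\mathbf F
+\frac{\pd f}{\pd t}(\x,\boldsymbol\vartheta,t)
\Big]_{\boldsymbol\vartheta=\hte}^{\boldsymbol\vartheta=\te}
-\frac{\pd f}{\pd\te}(\x,\hte,t)\,\Gamma\al\,\zeta .
\]
The bracket and the coefficient of $\zeta$ are bounded by C1),
H\ref{h2} and H\ref{h4}, so (\ref{eq:rate}) holds again. \qed

\subsection{Proof of Theorem \ref{th:counter}}

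Take two uncoupled copies of the following system, with $t_0=0$,
$\x_1=(p,v)$ and $\x_2=w$:
\[
\dot p=u,\qquad\dot v=w,\qquad\dot w=\theta-v .
\]
Choose $\Gamma=1$, $\varphi=\psi$ and
\[
\psi=p+e^{-t}\arctan(e^tw),\qquad
\alpha=\frac1{1+e^{2t}w^2},\qquad
\Psi=\int_0^w\psi\,\frac{\pd\alpha}{\pd w}\,dw .
\]
Then $L_{\g}\psi=1$ and $f=\alpha\,(\theta-v)$. Assumption \ref{a1}
holds because $w^2+(v-\theta)^2$ is constant and
$|p|\le|\psi|+\pi/2$. Assumption \ref{a2} holds for
$\dot\psi=-\psi+\zeta$ with $\gamma(s)=s$. Assumption \ref{a3} holds
with $D=D_1=1$, and Assumption \ref{a4} holds by construction.
Properties H\ref{h1}--H\ref{h3} follow from
\[
0<\alpha\le1,\qquad
\frac{\pd\alpha}{\pd t}=-2\alpha(1-\alpha),\qquad
\Big|\frac{\pd\psi}{\pd t}\Big|\le2|w| .
\]
Finally, $\beta_x=\beta_y=0$, so (\ref{eq:old}) holds with
$\bar\Delta=1$.

Let $\theta=0$, and consider a solution with $w=\sin t$, $v=-\cos t$
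and $\hat\theta(0)=1$. Here $\zeta=m=-\alpha\hat\theta$, so
(\ref{eq:law}) reads $\dot{\hat\theta}=-\alpha^2\hat\theta$. Moreover,
\[
\int_0^\infty\alpha^2\,dt\le
\sum_{n\ge0}\int_0^\pi\frac{ds}{1+e^{2n\pi}\sin^2s}
=\sum_{n\ge0}\frac{\pi}{\sqrt{1+e^{2n\pi}}}<\infty .
\]
Therefore $\hat\theta(t)$ decreases to a positive limit. Since
$\alpha=1$ at the times $t=n\pi$, the values
$m(n\pi)=-\hat\theta(n\pi)$ do not tend to zero. \qed

\begin{thebibliography}{99}

\bibitem{Boffi} N.~M. Boffi and J.-J.~E. Slotine. Implicit
regularization and momentum algorithms in nonlinearly parameterized
adaptive control and prediction. arXiv:1912.13154.

\bibitem{FW} B. Farkas and S.-A. Wegner. Variations on
Barb\u{a}lat's lemma. {\it Amer. Math. Monthly}, 123:825--830, 2016.

\bibitem{Gavel} D.~T. Gavel and D.~D. \v{S}iljak. Decentralized
adaptive control: structural conditions for stability. {\it IEEE
Trans. Automat. Control}, 34:413--426, 1989.

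\bibitem{HSK} B. Hassibi, A.~H. Sayed, and T. Kailath. $H^\infty$
optimality of the LMS algorithm. {\it IEEE Trans. Signal Process.},
44:267--280, 1996.

\bibitem{Ioannou} P.~A. Ioannou. Decentralized adaptive control of
interconnected systems. {\it IEEE Trans. Automat. Control},
31:291--298, 1986.

\bibitem{JTP} Z.-P. Jiang, A.~R. Teel, and L. Praly. Small-gain
theorem for ISS systems and applications. {\it Math. Control Signals
Systems}, 7:95--120, 1994.

\bibitem{Mareels} I.~M.~Y. Mareels and D.~J. Hill. Monotone stability
of nonlinear feedback systems. {\it J. Math. Systems Estim. Control},
2:275--291, 1992.

\bibitem{Tyukin03} I.~Yu. Tyukin. Adaptation algorithms in finite form
for nonlinear dynamic objects. {\it Autom. Remote Control},
64:951--974, 2003.

\bibitem{Book} I. Tyukin. {\it Adaptation in Dynamical Systems}.
Cambridge University Press, 2011.

\bibitem{TPvL} I. Tyukin, D. Prokhorov, and C. van Leeuwen. Adaptation
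and parameter estimation in systems with unstable target dynamics and
nonlinear parametrization. {\it IEEE Trans. Automat. Control},
52:1543--1559, 2007. arXiv:math/0506419.

\bibitem{TvL} I. Tyukin and C. van Leeuwen. Decentralized adaptation
in interconnected uncertain systems with nonlinear parametrization.
arXiv:math/0606206, 2006.

\bibitem{Wang} L. Wang and C.~M. Kellett. Robust I\&I adaptive
tracking control of systems with nonlinear parameterization: an ISS
perspective. arXiv:2102.13411.

\bibitem{Zames} G. Zames. On the input-output stability of
time-varying nonlinear feedback systems, Part I. {\it IEEE Trans.
Automat. Control}, 11:228--238, 1966.

\end{thebibliography}

\end{document}
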